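# On the Effects and Optimal Selection of Redundant Sensors in Nonlinear Filtering of Finite-State Processes and Analytic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding sensors never increases the error of an optimal filter, but it may leave the error of some statistic of the state exactly unchanged. For the Kalman filter, Ren, Duan, Duan and Shi characterized this event, which can occur in fully coupled plants. This paper settles the same question for two classes of steady-state nonlinear filters.

The first class consists of finite-state hidden Markov models with an invertible primitive transition matrix and positive likelihoods. For observable and reachable models, the unimproved statistics are determined exactly. Suppose further that the states have distinct output laws, that no four of these laws form a geometric progression, and that the $2\times2$ principal minors of the transition matrix are nonzero. Then a statistic is unimproved if and only if it belongs to an independent subsystem that the added sensors do not measure. Examples show that neither of the last two conditions can be dropped.

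The second class consists of stationary analytic plants with Gaussian noise, in which every node depends on its own past and carries a pair-separating sensor. The same criterion is proved there for square-integrable analytic statistics and added sensors.

**Key words:** Redundant sensors, Nonlinear filter, Hidden Markov model, Sensor selection, Granger causality.

## 1 Introduction

A sensor network often has more sensors than observability requires. Whether an extra sensor is worth keeping depends on the quantity to be estimated. The first thing to know is therefore which quantities gain nothing from it.

One such case is obvious. If the plant consists of two independent parts that are measured separately, a sensor on one part says nothing about the other. The Kalman filter has further cases, caused by cancellation. This paper shows that, under the conditions stated below, nonlinear filters have only the obvious case.

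### 1.1 Related Works

Comparison theorems for Riccati equations [2] show that more sensors give a smaller covariance. The dual question for inputs is studied in [3]. Ren et al. [1] proved that the decrease is strict in every direction exactly when two symplectic matrices have no common stable eigenpair. They proposed the extension to nonlinear filters as future work.

The exceptional directions of [1] need no decoupling. Let $\bar P$ be the steady-state a priori covariance of the original network. Let $v^T$ be a real left eigenvector of its closed-loop matrix, with eigenvalue $\theta$. The prediction error of $v^Tx_k$ has covariance $\theta^{k-j}v^T\bar P\tilde C^T$ with $\tilde Cx_j$ for $j<k$. Hence every sensor with $\tilde C\bar Pv=0$ is useless for $v^Tx_k$, however strongly the plant is coupled.

For nonlinear filters no Riccati equation is available. Van Handel characterized observability [4] and the vanishing of the error at small noise [5]. Exact linear reductions of hidden Markov models are treated in [6, 7]. These works do not compare two networks at fixed noise.

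The closest nonlinear result is due to Droumaguet, Warne and Woźniak [8]. They give conditions under which a variable does not affect the regime forecast of a Markov-switching autoregression, and Kronecker products appear in those conditions. There the regime is divided into parts in advance. Here the hypothesis concerns one scalar statistic, and the division of the state space is a conclusion.

Several tools are borrowed. Lie groups were attached to filters by Brockett and Clark [9]. Zariski closures and dominant eigenvectors are standard tools for random matrix products [10]. The duplication of variables in Lemma 4 comes from correlation inequalities [11].

### 1.2 Contributions

1) **Effect Analysis:** For observable and reachable finite-state models with an invertible primitive transition matrix and positive likelihoods, **Theorem 1** determines all unimproved statistics. In particular, if the number of states is prime, every informative sensor improves every nonconstant statistic.

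2) **Condition for Overall Improvement:** Under the three explicit conditions of Assumption 3, **Theorem 2** shows that independence is the only obstruction. One consequence is that Granger causality between the two groups of sensors cannot be one-way. **Theorem 3** proves the same criterion for analytic plants on $\mathbb R^n$ under Assumption 4.

3) **Selection Algorithm:** When the original finite-state network satisfies Assumptions 1 and 3, **Theorem 4** gives one decomposition that describes the effect of every added sensor. For finite output alphabets, **Algorithm 1** then finds in polynomial time a cheapest set of candidates that improves all nonconstant statistics.

**Notation:** Distributions are row vectors and functions are column vectors. $\mathbf 1$ is the all-ones column, $\delta_x$ is a unit row vector, and $\otimes$ is the Kronecker product. Matrices act on $V=\mathbb C^{1\times n}$ from the right. For an algebraic group $\Gamma$, $\Gamma^\circ$ is its identity component and $\mathbb C[\Gamma]$ is its ring of regular functions. Closures of groups are Zariski closures.

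## 2 Problem Formulation and Preliminaries

### 2.1 Modeling Formulation

**Finite-state processes.** Let $(x_k)_{k\in\mathbb Z}$ be a stationary Markov chain on a set $S$ of $n\ge2$ states, with transition matrix $A$ and stationary law $\pi$. The original network outputs $y_k$ and the redundant sensors output $z_k$.

Given the state path, all outputs are independent. They have strictly positive densities $d_y(x_k)$ and $e_z(x_k)$ with respect to fixed reference measures, so they may be discrete or continuous. Put $D_y=\operatorname{diag}(d_y)$ and $E_z=\operatorname{diag}(e_z)$. Then
$$\int D_y\,dy=\int E_z\,dz=I .$$
After null sets are discarded, every $D_y$ lies in the support of the law of $D_{y_0}$, and likewise for $E_z$. The redundant sensors are *informative* if some $e_z$ is nonconstant.

Let $\bar p_k$ be the law of $x_k$ given $(y_j)_{j<k}$, and $p_k$ its law given $(y_j,z_j)_{j<k}$. These satisfy
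$$\bar p_{k+1}\propto\bar p_kD_{y_k}A,\qquad p_{k+1}\propto p_kD_{y_k}E_{z_k}A .\tag{1}$$

**Assumption 1.** $A$ is invertible and primitive.

**Assumption 2.** The enlarged network is observable and reachable. That is, as $\Omega$ ranges over finite products of the matrices $D_yE_zA$, both $\{\Omega\mathbf 1\}$ and $\{\pi\Omega\}$ span $n$ dimensions.

**Assumption 3.**

(a) Distinct states give distinct laws of $(y_k,z_k)$.

(b) No four distinct states $a_0,\dots,a_3$ form a *geometric progression*, meaning that
$$d_y(a_j)e_z(a_j)=c_j\,b(y,z)\,t(y,z)^j\quad\text{almost everywhere},\quad j=0,\dots,3 .$$

(c) Every $2\times2$ principal minor of $A$ is nonzero.

**Remark 1.** If the original network satisfies Assumption 2 or 3, so does every enlarged network.

Assumptions 1 and 3(a) imply Assumption 2. Indeed, the algebra generated by the $D_yE_zA$ contains $A$, hence $A^{-1}$ and all $D_yE_z$. These separate the states, so the algebra contains all diagonal matrices. Since $A$ is irreducible, it contains all matrices.

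For additive Gaussian noise, (b) says that no four output means are equally spaced on a line. Invertibility and (c) hold if all diagonal entries of $A$ exceed $1/2$. They also hold for a sampled continuous-time chain at all sampling periods outside a discrete set, since the minors are analytic in the period and equal $1$ at zero.

**Analytic networks.** The second model has $N$ nodes and state $x=(x^1,\dots,x^N)$, with $x^i\in\mathbb R^{n_i}$:
$$x_{k+1}=\varphi(x_k)+w_k,\qquad y^i_k=h_i(x^i_k)+v^i_k,\qquad z_k=g(x_k)+\tilde v_k .\tag{2}$$
The noises are independent, white and Gaussian. The process noise has covariance $Q>0$, and the sensor noises are normalized to identity covariance. The maps $\varphi=(\varphi^1,\dots,\varphi^N)$ and $g$ are real analytic. The Markov chain is stationary, and $x_0$ and $g(x_0)$ are square integrable.

In the *interaction graph*, nodes $i\ne j$ are adjacent if $\varphi^i$ depends on $x^j$, or $\varphi^j$ depends on $x^i$, or the block $Q_{ij}$ is nonzero.

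**Assumption 4.** Each $\varphi^i$ depends on $x^i$. Each $h_i$ is continuous and *pair-separating*: the sum $h_i(a)+h_i(b)$ determines the unordered pair $\{a,b\}$.

For a scalar node, $h_i(a)=(a,\psi(a))$ is pair-separating whenever $\psi$ is strictly convex. For a vector node, $(a,\varepsilon aa^T)$ is pair-separating for every $\varepsilon\ne0$.

### 2.2 Problem Statement

A statistic $f$ is *unimproved* if the two networks estimate $f(x_k)$ with the same steady-state mean square error.

In the finite-state model, let $\bar P$ and $P$ be the a priori error covariances of the indicator vector of $x_k$. The orthogonality principle gives
$$f^T(\bar P-P)f=\mathbb E\,(p_0f-\bar p_0f)^2 .\tag{3}$$
The unimproved statistics therefore form the space $\mathcal K=\operatorname{Ker}(\bar P-P)$, which contains $\mathbf 1$. The same letter denotes its complex span. The a posteriori law is $p_{k+1}A^{-1}$, so the a posteriori kernel is $A\mathcal K$. For model (2), a posteriori errors are used.

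**Problem 1.** Determine the unimproved statistics. In particular, decide when only the constants are unimproved.

**Problem 2.** Given candidate sensors with independent noises and nonnegative costs, find a cheapest subset that improves every nonconstant statistic.

### 2.3 Preliminaries

**Definition 1.** A *splitting* of the original network is an identification $S=S^1\times S^2$ under which $A=A^1\otimes A^2$ with stochastic factors, and $d_y(x)=d^1_y(x^1)d^2_y(x^2)$ for all $y$. One-point factors are allowed.

Fix an output $y_*$ and put $M=D_{y_*}A$. Let $r$ and $s$ be the positive left and right Perron vectors of $M$. Let $\mathcal E$ be the complex span of the $E_z$, which contains $I$. Define
$$\Psi_f(\rho,\bar\rho)=(\rho f)(\bar\rho\mathbf 1)-(\rho\mathbf 1)(\bar\rho f).$$

**Lemma 1.** Under Assumption 1, $f\in\mathcal K$ if and only if
$$\Psi_f\big(rD_1E_1A\cdots D_kE_kA,\ \ rD_1A\cdots D_kA\big)=0\tag{4}$$
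for all $k$, all $D_j\in\{D_y\}$ and all $E_j\in\mathcal E$.

*Proof.* **Necessity:** By (3), $\Psi_f$ vanishes on the support $\Sigma$ of the law of $(p_0,\bar p_0)$. Given the past, $(y_0,z_0)$ has a positive density. By continuity and stationarity, $\Sigma$ is therefore invariant under the update (1) for every $(y,z)$.

Thus (4) holds for $E_j\in\{E_z\}$, with any pair in $\Sigma$ in place of $(r,r)$. It is linear in each $E_j$, so it extends to $\mathcal E$. Prefix both products by $M^j$, which corresponds to $E=I$, and let $j\to\infty$. After normalization, both initial vectors tend to $r$.

**Sufficiency:** Choose $l$ such that $A^l$ is entrywise positive. The products of successive blocks of $l$ matrices in (1) form a stationary sequence of positive matrices. Almost surely, infinitely many past blocks have Hilbert projective diameter below a common finite bound.

By Birkhoff's contraction theorem [12], the recursions (1) started from $r$ at time $-k$ converge to $p_0$ and $\bar p_0$ as $k\to\infty$. Hence (4) gives $p_0f=\bar p_0f$. $\square$

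**Lemma 2.** (See [13, 14]; see [15] for unique factorization and [16, Theorem 4.6.3] for part (4).)

(1) The closure in $GL_n(\mathbb C)$ of a semigroup is a group. A closed subgroup generated by irreducible varieties containing $I$, or by positive diagonal matrices, is connected.

(2) Let a closed connected group contain the scalars and act irreducibly on $V$. Then it is the image of $\mathbb C^*\times G$, where $G=G_1\times\dots\times G_m$ has simple, simply connected factors. Moreover $V=V_1\otimes\dots\otimes V_m$, with $V_i$ a nontrivial irreducible $G_i$-module. The closed connected normal subgroups containing the scalars are the images of $\mathbb C^*\times G_J$, where $G_J=\prod_{i\in J}G_i$.

A weight vector whose weight is a vertex of the weight polytope is *extremal*, that is, a highest weight vector for some Borel subgroup. Extremal vectors are tensor products of extremal vectors.

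(3) $\mathbb C[G]$ is a unique factorization domain whose units are constants. For a Borel subgroup $B$ and a character $\mu=(\mu_1,\dots,\mu_m)$ of $B$, put
$$R_\mu=\{F\in\mathbb C[G]:F(b\gamma)=\mu(b)F(\gamma)\text{ for all }b\in B\}=\textstyle\bigotimes_iR_{\mu_i}.$$
With the sign convention for right modules, $R_\mu\neq0$ exactly when $\mu$ is a nonnegative integer combination of fundamental weights. It is then irreducible under right translation, and $R_0=\mathbb C$.

(4) Suppose all weight spaces of $V_i$ are one-dimensional. Then either its highest weight is fundamental, or $G_i=SL_l$ and $V_i$ is a symmetric power of the standard module or of its dual.

## 3 The Effects of Redundant Sensors

This section first attaches an algebraic group to a finite-state network. The group plays the role that the symplectic matrix plays in [1]. The resulting criterion is then converted into independence. Analytic networks are treated last.

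### 3.1 Finite-state processes

Let $\mathcal E^\times$ be the set of invertible elements of $\mathcal E$. It is an irreducible variety containing the nonzero scalars. Let $\Gamma$ be the closure of the semigroup generated by the matrices $D_yEA$ with $E\in\mathcal E^\times$.

The group $\Gamma$ is generated by $M$ and by the closed diagonal group $T$ generated by $\mathcal E^\times$ and the matrices $D_yD_{y_*}^{-1}$. By Lemma 2(1), $T$ is connected. Hence
$$\Gamma=\textstyle\bigcup_jM^j\Gamma^\circ=\bigcup_j\Gamma^\circ M^j,\qquad r\Gamma=r\Gamma^\circ,\qquad\Gamma s=\Gamma^\circ s .\tag{5}$$

**Lemma 3.** Under Assumptions 1 and 2, $\Gamma^\circ$ acts irreducibly, and $r$ and $s$ are extremal vectors.

*Proof.* The linear span of $\Gamma$ is an algebra containing $A$, and hence $\lim A^k=\mathbf 1\pi$. By Assumption 2 it contains all matrices. By (5), $r\Gamma^\circ$ and $\Gamma^\circ s$ are spanning sets.

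Some power $M^l$ lies in $\Gamma^\circ$, and its normalized powers converge to a multiple of $sr$. So the span of $\Gamma^\circ$ contains $\Gamma^\circ sr\Gamma^\circ$, and hence all matrices.

The semisimple part $t$ of $M^l$ lies in a maximal torus of $\Gamma^\circ$. The vector $r$ belongs to the simple, strictly dominant eigenvalue of $t$. It is therefore a weight vector, and its weight is the unique maximizer of the linear function $\chi\mapsto\log|\chi(t)|$. That weight is a vertex. The same argument applies to $s$. $\square$

Apply Lemma 2(2) to $\Gamma^\circ$. Choose $B$ so that $r$ is a highest weight vector, of weight $\lambda$. For a statistic $f$, define
$$\Phi_f(\gamma)=r\gamma f,\qquad\gamma\in G .$$
The map $f\mapsto\Phi_f$ is a nonzero equivariant map between irreducible modules. It is therefore an isomorphism onto $R_\lambda$.

Let $\mathcal N$ be the smallest closed normal subgroup of $\Gamma$ containing $\mathcal E^\times$. It is connected, so it is the image of $\mathbb C^*\times G_J$ for some $J$. The set $J$ lists the factors that the redundant sensors reach. Write
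$$\Phi_{\mathbf 1}=UW,$$
where $U$ is the product, with multiplicity, of the prime factors that do not depend on $G_J$.

The connected group $B$ permutes the finitely many prime factors up to scalars, so it fixes each of them up to a scalar. Thus $U\in R_\mu$ and $W\in R_{\lambda-\mu}$ for some $\mu$, with $\mu_i=0$ for $i\in J$.

**Theorem 1.** If Assumptions 1 and 2 hold, the following statements are true.

(1) $f\in\mathcal K$ if and only if $W$ divides $\Phi_f$. Equivalently, $\{\Phi_f:f\in\mathcal K\}=R_\mu W$. Hence every nonconstant statistic is improved if and only if $U$ is constant.

(2) Suppose the redundant sensors are informative and some nonconstant statistic is unimproved. Then $n=n_1n_2$ with $n_1,n_2\ge2$, and in a suitable complex basis
$$D_yA=X_y\otimes Y_y,\qquad E_z=I_{n_1}\otimes Z_z\qquad\text{for all }y,z .$$
In particular, this cannot happen when $n$ is prime.

*Proof.* 1): We first show that $f\in\mathcal K$ if and only if
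$$\Psi_f(r\gamma\nu,\,r\gamma)=0\qquad\text{for all }\gamma\in\Gamma,\ \nu\in\mathcal N .\tag{6}$$

**Necessity:** Let $\hat\Gamma$ be the closure of the semigroup generated by the pairs $(D_yEA,\,D_yA)$ with $E\in\mathcal E^\times$. It is a group whose first projection is onto $\Gamma$. By Lemma 1, $\Psi_f(r\gamma,r\bar\gamma)=0$ for all $(\gamma,\bar\gamma)\in\hat\Gamma$.

The set $\{\nu:(\nu,I)\in\hat\Gamma\}$ is a closed normal subgroup of $\Gamma$. It contains $\mathcal E^\times$, because
$$(D_{y_*}EA,\,M)(M,M)^{-1}=(E,I).$$
So it contains $\mathcal N$, and $\Psi_f(r\gamma\nu,r\bar\gamma)=0$ for $\nu\in\mathcal N$ as well.

Take $(\gamma,\bar\gamma)$ in the generating semigroup, so that $r\bar\gamma\mathbf 1>0$. The pairs $(r\gamma f,r\gamma\mathbf 1)$ and $(r\gamma\nu f,r\gamma\nu\mathbf 1)$ are then multiples of the same nonzero pair. This proves (6) for a dense set of $\gamma$, and so for all $\gamma$.

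**Sufficiency:** If the $E_j$ are invertible, normality shows that the first product in (4) equals the second times an element of $\mathcal N$. So (6) gives (4) for invertible $E_j$, and by continuity for all $E_j$.

By (5), condition (6) says that $\Phi_f/\Phi_{\mathbf 1}$ does not depend on $G_J$. In that case $\Phi_fF'=\Phi_{\mathbf 1}F$ for some $F,F'\in\mathbb C[G_{J^c}]$ with $F'\ne0$.

Every divisor of $F'$ lies in $\mathbb C[G_{J^c}]$, because at a generic point of $G_{J^c}$ it is a unit of $\mathbb C[G_J]$. So $W$ is coprime to $F'$, and $W$ divides $\Phi_f$.

Conversely, if $W$ divides $\Phi_f$, the quotient lies in $R_\mu\subset\mathbb C[G_{J^c}]$. Then $\Phi_f/\Phi_{\mathbf 1}$ does not depend on $G_J$. Finally, $R_\mu W\subset R_\lambda$, and $\dim R_\mu=1$ only for $\mu=0$.

2): Write $V=V_{J^c}\otimes V_J$. The span of $\mathcal N$ is $I\otimes\operatorname{End}(V_J)$. It contains each $E_z$ and is normalized by $\Gamma$. By the Skolem–Noether theorem, every element of $\Gamma$ is a Kronecker product.

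The set $J$ is nonempty because some $E_z$ is not scalar. Its complement is nonempty because $\mu\neq0$. $\square$

**Remark 2.** The common eigenpair of [1] becomes here a common factor of $\Phi_f$ and $\Phi_{\mathbf 1}$. Part (2) factors the filter, but it does not yet say that the process has independent parts. That step needs positivity, and it can fail, as Section 5 shows.

**Theorem 2.** If Assumptions 1 and 3 hold, there is a splitting $S=S^1\times S^2$ such that every $e_z$ depends only on $x^2$ and
$$\operatorname{Ker}(\bar P-P)=\{\text{functions of }x^1\}.$$
Conversely, under Assumption 1, the functions of $x^1$ are unimproved for every splitting in which $e_z$ depends only on $x^2$.

*Proof.* For the converse, $r$ is a product vector. Both arguments in (4) are then product vectors with the same first factor. So (4) holds for functions of $x^1$.

The direct statement takes four steps. Theorem 1 applies by Remark 1.

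*Step 1: coordinates on $S$.* If two states define the same character of $T$, their output densities are proportional, and hence equal. By Assumption 3(a), the $n$ characters are distinct. A maximal torus of $\Gamma^\circ$ containing $T$ is therefore diagonal, and its weight spaces are the lines $\mathbb C\delta_x$.

It follows that each $V_i$ has one-dimensional weight spaces. Choose weight bases $(\epsilon_a)_{a\in S_i}$ of the $V_i$. This identifies $S$ with $S_1\times\dots\times S_m$, with
$$\delta_x=\kappa(x)\,\epsilon_{x_1}\otimes\dots\otimes\epsilon_{x_m},\qquad\kappa(x)\ne0 .\tag{7}$$

Suppose $V_i=\operatorname{Sym}^q(\mathbb C^l)$, and take the monomials in $\xi_1,\dots,\xi_l$ as its weight basis. Consider the states with $x_i=\xi_1^{q-j}\xi_2^j$ for $0\le j\le q$, with the other coordinates fixed. Every element of the torus has entries of the form $bt^j$ on these states. This applies to $D_yE_zD_{y_*}^{-1}$, so the states form a geometric progression. Assumption 3(b) gives $q\le2$.

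*Step 2: for each $i$, either $\mu_i=0$ or $\mu_i=\lambda_i$.* If $\lambda_i$ is fundamental, this follows from Lemma 2(3). By Lemma 2(4) and Step 1, the only case left to exclude is $V_i=\operatorname{Sym}^2(\mathbb C^l)$ with $\mu_i=\lambda_i/2$. Assume this case, and write states as $(ab,x')$, where $x_i=\xi_a\xi_b$.

Extremal vectors of $V_i$ are squares, and $r$ has no zero entry. After rescaling the $\xi_a$, we have $r=(\sum_a\xi_a)^2\otimes r'$. Its $G_i$-orbit consists of the vectors $(\sum_at_a\xi_a)^2\otimes r'$ with $t\ne0$. On this orbit $\Phi_f$ is the quadratic form
$$F_f(t)=\sum_{a\le b}\sum_{x'}r(ab,x')f(ab,x')\,t_at_b ,$$
which is real when $f$ is real.

The functions $U$ and $W$ restrict to nonzero linear forms $U(t)$ and $W(t)$. By Theorem 1, the forms $F_f$ with $f\in\mathcal K$ are exactly the products of $W(t)$ with linear forms. This space is closed under complex conjugation. Its greatest common divisor $W(t)$ is therefore real up to a scalar. So $F_{\mathbf 1}$ is a product of two real linear forms, which gives
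$$c_{12}^2\ge4c_{11}c_{22},\qquad c_{ab}=\sum_{x'}r(ab,x').\tag{8}$$

We now derive the opposite inequality. Fix $x'$, and let $a_0,a_1,a_2$ be the states $(11,x')$, $(12,x')$, $(22,x')$. An extremal column vector $u$ has a square $\beta^2$ as its $i$th tensor factor. The three numbers $r(a_j)u(a_j)$ are then proportional to $\beta_1^2,\ 2\beta_1\beta_2,\ \beta_2^2$. So every positive extremal $u$ satisfies, with equality,
$$r(a_1)u(a_1)\le2\sqrt{r(a_0)r(a_2)}\,\sqrt{u(a_0)u(a_2)} .\tag{9}$$

The nonnegative vectors satisfying (9) form a closed convex cone. By (5) and Lemma 3, this cone contains $D_yE_zA\,D_{y_1}A\cdots D_{y_k}As$. Integrate over $y_1,\dots,y_k$ and let $k\to\infty$. Since $A^{k+1}s\to(\pi s)\mathbf 1$, the cone contains $u=d_ye_z$.

Now integrate (9) over $(y,z)$. The output laws of $a_0$ and $a_2$ differ, so $\int\sqrt{u(a_0)u(a_2)}<1$. Hence
$$r(a_1)<2\sqrt{r(a_0)r(a_2)} .$$
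Summing over $x'$ and applying the Cauchy–Schwarz inequality gives $c_{12}<2\sqrt{c_{11}c_{22}}$. This contradicts (8).

*Step 3: the kernel.* Let $H=\{i:\mu_i=\lambda_i\}$, which is disjoint from $J$. Put $x^1=(x_i)_{i\in H}$ and $x^2=(x_i)_{i\notin H}$. By Step 2, $R_\mu\cong V_H^*$ and $R_{\lambda-\mu}\cong V_{H^c}^*$. Theorem 1 becomes
$$\mathbf 1=U\otimes W,\qquad\mathcal K=V_H^*\otimes W .$$

Pairing the first identity with (7) gives $1=\kappa(x)U(x^1)W(x^2)$. So $\kappa$ can be absorbed into the bases of $V_H$ and $V_{H^c}$. The decomposition $V_H\otimes V_{H^c}$ is then the standard one for $S^1\times S^2$, and $U$ and $W$ are all-ones vectors.

Hence $\mathcal K$ consists of the functions of $x^1$. Since $E_z\in\mathcal N$ and $J\subset H^c$, the density $e_z$ depends only on $x^2$.

*Step 4: the dynamics.* Conjugation by $M$ permutes the simple factors of $\Gamma^\circ$, and hence the algebras $\operatorname{End}(V_i)$. By (7) and the Skolem–Noether theorem, there are a permutation $\sigma$ and matrices $M_i$ such that
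$$M(x,x')=\frac{\kappa(x)}{\kappa(x')}\prod_iM_i\big(x_i,x'_{\sigma(i)}\big).$$

Suppose $\sigma(i)\ne i$, and take two states that differ only in coordinate $i$. The row variable $x_i$ and the column variable $x_i'$ occur in different factors. The corresponding $2\times2$ principal submatrix of $M=D_{y_*}A$ therefore has rank at most one. This contradicts Assumption 3(c). So $\sigma$ is the identity, and $M$ is a Kronecker product on $S^1\times S^2$.

Elements of $T$ are Kronecker products, so every $D_yA$ is one. Then $d_y=D_yA\mathbf 1$ is a product function, and $A=D_y^{-1}(D_yA)$ is a Kronecker product. Its factors can be scaled to be stochastic. $\square$

For Gaussian sensors and a transition matrix with positive diagonal, conditions (b) and (c) matter at only finitely many noise levels.

**Corollary 1.** Let Assumption 1 hold, and let $A$ have positive diagonal. Let $y_k=h(x_k)+\eta v_k$, with $h$ injective and $v_k$ standard Gaussian. For all but finitely many $\eta>0$, the conclusion of Theorem 2 holds for every choice of redundant sensors.

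*Proof.* Take $y_*=0$. Formula (7) uses only Assumption 3(a). Group its coordinates according to $J^c$ and $J$. By the proof of Theorem 1(2), $M$ is a Kronecker product on $V_{J^c}\otimes V_J$. Its diagonal is therefore a product function. That is,
$$\log A(x,x)-|h(x)|^2/(2\eta^2)$$
is a sum of functions of the two groups of coordinates.

There are finitely many ways to write $S$ as a product of two sets. For each of them, either $|h|^2$ is itself such a sum, or the displayed function is such a sum for at most one $\eta$. Exclude these values of $\eta$.

Then $D_0$ and $A=D_0^{-1}M$ are Kronecker products. The eigenvalue $1$ of $A$ is simple, so $\mathbf 1$ is a pure tensor. This gives the conclusion of Step 2 with $H=J^c$. Step 3 and the last paragraph of Step 4 complete the proof. $\square$

**Corollary 2.** Let Assumptions 1 and 3 hold. Suppose $z$ does not Granger-cause $y$, in the sense that the law of $y_k$ given the past of $(y,z)$ depends only on the past of $y$. Then the processes $y$ and $z$ are independent.

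*Proof.* For every measurable set $C$, the function $x\mapsto\mathbb P(y_k\in C\mid x_k=x)$ lies in $\mathcal K$. By Theorem 2, $y$ is emitted by the chain $x^1$, and $z$ by the independent chain $x^2$. $\square$

### 3.2 Analytic networks

Unique factorization also applies to model (2), after each node is restricted to two values. Write $h=(h_1,\dots,h_N)$.

**Lemma 4.** Let the $h_i$ be continuous and pair-separating. Let $p$ be a positive analytic probability density, and let $f,e\in L^2(p)$ be analytic. Put $q_y\propto p\exp(y^Th-|h|^2/2)$. Suppose $\operatorname{Cov}_{q_y}(f,e)$ equals a constant $c$ on a set of $y$ of positive measure.

Then $c=0$. Moreover, there is a set $L$ of nodes such that $x^L$ and $x^{L^c}$ are independent under $p$, $f$ depends only on $x^L$, and $e$ depends only on $x^{L^c}$.

*Proof.* Define
$$\Theta(x,\hat x)=\big[(f(x)-f(\hat x))(e(x)-e(\hat x))-2c\big]\,p(x)p(\hat x).$$
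The hypothesis says that
$$\iint\Theta(x,\hat x)\exp\Big(y^T\big(h(x)+h(\hat x)\big)-\tfrac12|h(x)|^2-\tfrac12|h(\hat x)|^2\Big)dx\,d\hat x=0$$
on a set of positive measure. The integral converges for every $y$ and is analytic in $y$, so it vanishes identically.

The exponential is invariant under each swap $x^i\leftrightarrow\hat x^i$. So $\Theta$ may be replaced by its sum $\Theta^+$ over all $2^N$ combinations of swaps. By uniqueness of Laplace transforms, the signed measure with density $\Theta^+\exp(-\frac12|h(x)|^2-\frac12|h(\hat x)|^2)$ has zero image under $h(x)+h(\hat x)$.

This measure is swap-invariant, and the map is continuous and injective on swap orbits. Hence the measure is zero, and $\Theta^+\equiv0$ by continuity. Setting $\hat x=x$ gives $c=0$.

Fix $(x,\hat x)$. For $\alpha\in\{0,1\}^N$, let $x_\alpha$ have component $\hat x^i$ if $\alpha_i=1$, and $x^i$ otherwise. For a function $\psi$, define the polynomial
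$$F_\psi(t)=\sum_\alpha p(x_\alpha)\psi(x_\alpha)\,t^\alpha .$$
The coefficient of $t^{\alpha+\beta}$ in $F_{fe}F_1-F_fF_e$ is a positive multiple of $\Theta^+(x_\alpha,x_\beta)$. Hence $F_{fe}F_1=F_fF_e$.

The polynomial $F_1$ has degree one in each variable. Its prime factors therefore involve disjoint sets of variables, and each divides $F_f$ or $F_e$. So for some $L$ we have $F_1=U(t_L)W(t_{L^c})$, with $W$ dividing $F_f$ and $U$ dividing $F_e$.

By counting degrees, $F_f/W$ involves only $t_L$, and $F_e/U$ involves only $t_{L^c}$. Comparing coefficients gives
$$p(x)p(\hat x)=p(x^L,\hat x^{L^c})\,p(\hat x^L,x^{L^c}),\qquad f(x)=f(x^L,\hat x^{L^c}),\qquad e(x)=e(\hat x^L,x^{L^c}).$$
There are finitely many sets $L$, so one of them works for a set of pairs $(x,\hat x)$ of positive measure. By analyticity it works for all pairs. $\square$

**Theorem 3.** Consider model (2) under Assumption 4. Let $f$ be real analytic with $f(x_0)$ square integrable. The a posteriori error of $f$ is unimproved if and only if no connected component of the interaction graph contains both a node on which $f$ depends and a node on which $g$ depends.

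In particular, the a posteriori state covariances satisfy $\bar P_p>P_p$ if and only if $g$ depends on some node of every component.

*Proof.* **Sufficiency:** The transition density is positive, so the stationary law is unique. The product of its marginals on the components is also stationary. Hence the components, together with their original sensors, are independent processes. The output $z$ involves only components on which $f$ does not depend.

**Necessity:** Let $\bar p_k$ and $\bar q_k$ be the a priori and a posteriori densities of the original network. The density $\bar p_k$ is a mixture of translates of $N(0,Q)$, so it is positive and analytic. Almost surely, $f$, $g$ and $\varphi$ lie in $L^2(\bar p_k)$. Given the past, $y_k$ has a positive density.

If $f$ is unimproved, then $f(x_0)$ and $z_0$ are uncorrelated given $(y_j)_{j\le0}$. Thus $\operatorname{Cov}_{\bar q_0}(f,e)=0$ almost surely, for each scalar entry $e$ of $g$. Fix such an entry. By Lemma 4, there is a fixed set $L$ such that $f$ depends only on $x^L$, $e$ depends only on $x^{L^c}$, and $\bar p_0$ factors across $(L,L^c)$ with positive probability.

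On this event, for scalar coordinates $a$ of $x^L$ and $b$ of $x^{L^c}$,
$$0=\operatorname{Cov}_{\bar p_0}(x_a,x_b)=\operatorname{Cov}_{\bar q_{-1}}(\varphi_a,\varphi_b)+Q_{ab}.$$
By Fubini's theorem, there is a value of $\bar p_{-1}$ for which this holds on a set of $y_{-1}$ of positive measure. A second application of Lemma 4 shows that $Q_{ab}=0$, and that $\varphi_a$ and $\varphi_b$ depend on disjoint sets of nodes.

Each $\varphi^j$ depends on $x^j$. So no $\varphi^i$ with $i\in L$ depends on a node of $L^c$, and conversely. Thus no edge joins $L$ to $L^c$.

The last assertion follows by taking $f$ linear. $\square$

**Remark 3.** Take a stable linear plant with nonzero diagonal, at least two scalar nodes and a connected graph. Let $h_i(a)=(a,\varepsilon a^2)$. At $\varepsilon=0$ the filter is the Kalman filter, and each real closed-loop eigenvalue gives an exceptional sensor as in Section 1.1. For every $\varepsilon\ne0$, Theorem 3 shows that every nonzero linear sensor improves every direction.

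## 4 The Optimal Selection of the Redundant Sensors

The splitting in Theorem 2 depends on the added sensors. The next theorem shows that all these splittings come from one decomposition of the original network. This solves Problem 2 for finite-state processes.

Candidate $j$ has likelihood matrices $E_z^j$ and cost $c_j$.

**Algorithm 1.** Optimal Selection of Redundant Sensors

1. For each candidate $j$, compute the smallest space $\mathcal L_j$ of row vectors that contains $\pi\otimes\pi$ and is invariant under all $(D_yE^j_zA)\otimes(D_yA)$.
2. Set $\mathcal K_j=\{f:\mathcal L_j(f\otimes\mathbf 1-\mathbf 1\otimes f)=0\}$.
3. Starting from $\mathbb R^n$, generate the graph of subspaces with arcs $K\to K\cap\mathcal K_j$ of length $c_j$.

**Output:** the labels of a shortest path from $\mathbb R^n$ to $\mathbb R\mathbf 1$, or "infeasible" if there is no such path.

**Theorem 4.** Let Assumption 1 hold, and let the original network alone satisfy Assumption 3.

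(1) There is a decomposition $S=S^1\times\dots\times S^q$, with $|S^j|\ge2$, $A=\bigotimes_jA^j$ and $d_y=\prod_jd_y^j$, that has the following property. For every choice of redundant sensors, $\mathcal K$ consists of the functions of those coordinates on which no $e_z$ depends.

(2) For rational data and finite output alphabets, Algorithm 1 solves Problem 2 in time polynomial in the size of the explicitly listed data.

*Proof.* 1): Form $G$ and the coordinates (7) for the original network, that is, with $\mathcal E=\mathbb CI$. Regard $\mathbf 1$ as a multilinear form on $V_1\times\dots\times V_m$. Its prime factorization partitions $\{1,\dots,m\}$ into blocks $H_1,\dots,H_q$. The tensor $\mathbf 1$ is pure across $(H,H^c)$ exactly when $H$ is a union of blocks.

Absorbing $\kappa$ as in Step 3 and applying Step 4, now with $q$ blocks, gives the stated product form.

Next consider any splitting. All elements of $\Gamma$ are Kronecker products for it, so its two tensor factors are modules for the Lie algebra of $G$. Suppose a simple ideal acts nontrivially on both. Let $(X_a)$ be a basis of that ideal, orthonormal for the Killing form. Then $\sum_aX_a\otimes X_a$ is nonzero, has trace zero, and commutes with $G$. This contradicts Schur's lemma.

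So the simple factors divide into a set $H$ acting on the first tensor factor and a set $H^c$ acting on the second. By irreducibility, $G_H\mathbf 1$ and $G_{H^c}\mathbf 1$ span the functions of the first and second coordinate, respectively. Since $\mathbf 1$ is pure for the splitting, $H$ is a union of blocks. Thus every splitting is a grouping of the $q$ coordinates.

The direct part of Theorem 2 now shows that functions in $\mathcal K$ involve only coordinates on which no $e_z$ depends. Its converse gives the opposite inclusion.

2): If $f\in\mathcal K$, then (4) also holds with $\pi$ in place of $r$, because $\pi$ is a product vector. Conversely, (4) for $\pi$ implies (4) for $r$, by prefixing powers of $M$. So $\mathcal K_j$ is the kernel for candidate $j$. The space $\mathcal L_j$ has a basis given by products of length less than $n^2$, which elimination finds in polynomial time, as in [17].

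The joint output law of several candidates depends on a coordinate exactly when one of their individual laws does. By part (1), the kernel for a set of candidates is the intersection of their kernels. Feasible sets therefore correspond to paths ending at $\mathbb R\mathbf 1$.

Each vertex is the space of functions of some subset of the $q$ coordinates. So the graph has at most $2^q\le n$ vertices. $\square$

**Remark 4.** Under these assumptions, sensors that are individually useless for a statistic are jointly useless for it. This fails for general random variables, as the parity of two independent fair bits shows. If $q=1$, every informative sensor improves every nonconstant statistic.

## 5 Examples

Two exact examples show that conditions (b) and (c) of Assumption 3 are both needed in Theorem 2. In each, $\theta$ is the $2\times2$ transition matrix of a bit that flips with probability $1/4$. The chain is built from a positive invertible matrix $M_0$ and a positive weight $\omega$ by
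$$A(x,x')=\frac{M_0(x,x')\,\omega(x')}{(M_0\omega)(x)} .\tag{10}$$

### 5.1 A four-term progression

Let $S=\{0,1,2,3\}\times\{0,1\}$ and $M_0=M_3\otimes\theta$. Here $M_3$ is the transition matrix of the number of ones among three independent bits, each moving by $\theta$. Put $\omega(i,j)=2+j$ for $i\in\{0,3\}$, and $\omega(i,j)=1$ otherwise.

The output $y\in\{-1,0,1\}$ has probabilities proportional to
$$\big(4^{3/2-i},\ b_j,\ 4^{i-3/2}\big),\qquad b_0=\tfrac{3275}{472},\quad b_1=\tfrac{2245}{1136}.$$
The redundant sensor is any informative sensor of $j$.

The eight output laws are distinct. The matrix $M_0$ is reversible with positive spectrum, so its principal minors, and those of $A$, are positive. Thus Assumptions 1, 3(a) and 3(c) hold.

Let $Z(i,j)$ be the normalizer of the output law. The relevant values are:

| | $Z$ | $64M_0\omega$ at $j=0$ | $64M_0\omega$ at $j=1$ |
|---|---|---|---|
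| $i\in\{0,3\}$ | $65/8+b_j$ | $99$ | $113$ |
| $i\in\{1,2\}$ | $5/2+b_j$ | $79$ | $85$ |

They show that $Z\,(M_0\omega)/\omega$ does not depend on $i$. Hence (1) preserves the family
$$p(i,j)\propto\omega(i,j)\binom3it^i\,\rho(j),$$
and this family contains $r$. The parameter $t$ is updated by
$$t\mapsto\frac{1+3\cdot4^yt}{3+4^yt},$$
which does not involve $z$.

Define $f(\cdot,0)=(0,\frac23,\frac13,1)$ and $f(\cdot,1)=(0,1,0,1)$. With $W_0=2+t+2t^2$ and $W_1=3+3t^2$,
$$\sum_i\omega(i,j)\binom3it^i=(1+t)W_j,\qquad\sum_if(i,j)\,\omega(i,j)\binom3it^i=tW_j .$$
So $pf=t/(1+t)$, and $f\in\mathcal K$ by Lemma 1.

However, $f$ takes the value $2/3$ at exactly one state. It is therefore not a function of $x^1$ for any product with $|S^2|\ge2$. Thus "four" cannot be replaced by "five" in Assumption 3(b).

### 5.2 A vanishing principal minor

Let $x=(a,b,c)\in\{\pm1\}^3$. Take
$$M_0(x,x')=\theta(b,a')\,\theta(a,b')\,\theta(c,c'),\qquad\omega=1+bc/2 ,$$
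so that $M_0\omega=1+ac/8$.

Let $y=a\alpha+b\beta+c\gamma+v$, with $v\sim N(0,I_3)$. Here $\alpha,\beta,\gamma$ are unit vectors with
$$\alpha^T\beta=0,\qquad\beta^T\gamma=\operatorname{artanh}\tfrac12,\qquad\alpha^T\gamma=-\operatorname{artanh}\tfrac18 .$$
The redundant sensor is any informative sensor of $c$. The output means are the vertices of a parallelepiped, so Assumptions 1, 3(a) and 3(b) hold.

The likelihood $d_y$ equals $(M_0\omega)/\omega$ times a product of functions of single bits. So (1) preserves the laws proportional to $\omega$ times a product law. Let $m_a,m_b,m_c$ be the means of that product law. Only $m_c$ is affected by $z$.

The estimate of $a$ is $m_a$, so $a\in\mathcal K$. The estimate of $b$ is
$$\frac{m_b+m_c/2}{1+m_bm_c/2},$$
which is strictly increasing in $m_c$. So $b\notin\mathcal K$.

Since $Aa=b/2$, the space $\mathcal K$ is not $A$-invariant. It therefore cannot have the form given in Theorem 2.

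## 6 Conclusion

For the two classes of nonlinear filters studied here, under the stated assumptions, redundant sensors improve every statistic except those of an independent subsystem that they do not measure. The cancellations that produce exceptional directions in the Kalman filter are absent. In the finite-state case this yields a fixed decomposition of the network and an exact selection algorithm.

The results decide whether the error decreases, but they do not bound the size of the decrease. They also do not cover nonlinear plants on $\mathbb R^n$ whose original sensors are all linear. Both questions are left open.
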